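# A (4+ε)-approximation algorithm for the survivable network design problem in O((mn + n^ω)n^ε) time

Claude

*Autonomous unpublished manuscript*

## Abstract

The survivable network design problem (SNDP) asks for a cheapest subgraph meeting given pairwise edge-connectivity requirements. The primal-dual algorithm of Gabow, Goemans and Williamson is fast, but its performance guarantee and its running time both grow with the largest requirement k. Jain's iterative rounding has guarantee 2, but it solves a long sequence of linear programs. For every fixed ε > 0 we give a deterministic (4+ε)-approximation algorithm that runs in time O((mn + n^ω)n^ε) on a simple graph with n vertices and m edges, where ω is the exponent of matrix multiplication. Neither bound depends on k. The algorithm computes O(n log³ n) Gomory–Hu trees and calls no general linear programming solver. It extends to any proper function given by an oracle, at the additional cost of O(n² log³ n) oracle calls.

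## 1. Introduction

An instance of SNDP consists of an undirected graph G = (V, E), edge costs c_e ≥ 0, and an integer requirement r_ij ≥ 0 for each pair of vertices. A solution is a set of edges containing r_ij edge-disjoint paths between i and j for all pairs, and its cost is to be minimized. Each edge may be used once. We assume that G is simple, with n vertices and m edges, and we write k for the largest requirement.

Earlier algorithms are of two kinds; see Table 1. The primal-dual algorithms raise the connectivity by one unit per phase. They are efficient, but their best guarantee is 2H(k), where H is the harmonic function. Algorithms based on Jain's iterative rounding [15] have a constant guarantee and are much slower. Fast constant-factor algorithms are known when all requirements are equal. Chalermsook et al. [5] name two obstacles to extending them to SNDP: solving the linear programming relaxation once is slow, and iterative rounding solves it many times.

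**Table 1.** Previous work and the present result (ε fixed, k ≥ 2)

| Requirements | Guarantee | Time | Reference |
|---|---|---|---|
| arbitrary | 2k − 1 | O(k³n⁴) | [20] |
| arbitrary | 2k − 1 | O(k²n² + kn²√(log log n)) | [12] |
| arbitrary | 2H(k) | as in the previous row | [14] |
| arbitrary | 2 | one extreme point per iteration | [15] |
| arbitrary | 2 + ε | Õ(m⁵) Gomory–Hu trees | [10] |
| r_ij = k | 2 + ε | Õ(m + k²n^{1.5}), randomized | [5] |
| r_ij = k | 2 | Õ(km + k⁴n) | [21] |
| arbitrary | 4 + ε | O((mn + n^ω)n^ε) | this paper |

We work in the setting of Gabow, Goemans and Williamson [12]. A function f : 2^V → ℕ is *proper* if f(∅) = 0, f(S) = f(V − S) for all S, and f(A ∪ B) ≤ max{f(A), f(B)} for disjoint A and B. Let δ(S) be the set of edges with exactly one end in S. The problem is

$$
\text{(IP)}\qquad \min\ c\cdot x\quad\text{s.t.}\quad x(\delta(S))\ge f(S)\ \ (S\subseteq V),\qquad x\in\{0,1\}^E .
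$$

SNDP is the case f(S) = max{r_ij : i ∈ S, j ∉ S}. In general k denotes max f. We assume that (IP) is feasible, and we let Z_LP be the optimum of its relaxation to x ∈ [0,1]^E.

**Theorem 1.1.** *Fix ε > 0. There is a deterministic algorithm that, given an SNDP instance on a simple graph, finds a solution of cost at most (4+ε)Z_LP in time O((mn + n^ω)n^ε). The same holds for (IP) with any proper function f, with O(n² log³ n) evaluations of f in addition.*

Arithmetic on the input costs is counted at unit cost; all other numbers have O(log n) bits. It is known that ω < 2.372 [2], and a recent preprint gives ω ≤ 9/4 [18]. We know of no published constant-factor algorithm for arbitrary requirements that is as fast. When m = O(kn), the term mn matches the time bound of [12] for just one of its k phases. On denser graphs, accuracy can be traded for time.

**Corollary 1.2.** *Fix ε > 0 and an integer q ≥ 1. SNDP on simple graphs has a deterministic (2q−1)(4+ε)-approximation algorithm with running time O((kn^{2+1/q} + n^ω)n^ε).*

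Take q = 6 and ε small. Whenever k ≥ n^{0.19}, this gives a constant guarantee in time polynomially below k²n².

We now sketch the algorithm. It computes one approximate fractional solution and rounds it in O(log n) phases. Each phase moves the solution, without raising its cost, until there are as many nearly tight constraints as variables. It then buys the edges whose value is about 1/4 or more. The framework, and the use of a laminar family to count edges, are due to Jain [15]. Three ingredients make it fast.

The first is a bound on the number of phases that survives inexact arithmetic. Our points need not be close to any extreme point, since the constraint systems may be very badly conditioned. We show that the maximum number of disjoint unsatisfied sets nevertheless falls by a constant factor per phase. Measures of progress of this kind have been used for vertex connectivity, for example in [9].

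The second is a fast implementation of a phase. Gabow et al. showed that a Gomory–Hu tree contains a most violated constraint. We use their theorem to search only among cuts that cross no previously chosen cut, at the cost of one tree computation. No uncrossing is then needed during the algorithm, and errors grow only linearly. The directions of movement come from a recursion using fast matrix multiplication, in the spirit of Beling and Megiddo [3].

The third is a multiplicative-weights algorithm for the relaxation that makes Õ(n) separation calls, where the algorithms of Fleischer [11] and of Garg and Khandekar [13] make Õ(m).

Section 2 describes the algorithm. Section 3 shows that it maintains feasibility, and Section 4 bounds the number of phases and the cost. Section 5 contains the implementation.

## 2. The main algorithm

We take ε small and prove the guarantee 4 + O(ε), which suffices. We may assume that n exceeds any constant depending on ε, since smaller instances can be solved exactly and their optimum is at most 2Z_LP [15]. In time bounds we take m ≥ n. Set

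θ = (1−ε)/4, γ = ε/log n, η = n⁻⁷, τ = 9nη, μ = η/n³.

For x ≥ 0, the *violation* of a set S is h(S) = f(S) − x(δ(S)), and the violation of x is the maximum of h. The function h is symmetric and vanishes on ∅. It is also *skew-supermodular*, meaning that for all A and B,

$$
h(A)+h(B)\le\max\{\,h(A\cap B)+h(A\cup B),\ h(A-B)+h(B-A)\,\}. \tag{1}
$$

Indeed, proper functions satisfy (1) [14], and subtracting a cut function preserves both alternatives.

**Observation 2.1.** *If x ∈ [0,1]^E has violation at most β < 1, then x′ = min{1, x/(1−β)} is feasible for the relaxation.*

**Proof.** Suppose that j edges of δ(S) have x′_e = 1 and that f(S) − j ≥ 1. The other edges of δ(S) have total x-value at least f(S) − j − β ≥ (1−β)(f(S) − j). □

The main algorithm is shown in Fig. 1. An edge is *bought* if x_e = 1 and *free* if 0 < x_e < 1. Free edges are grouped into *bundles*, each of which moves as a single variable. This device comes from fast algorithms for Carathéodory's theorem [17].

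```
1  Compute a feasible x with τ ≤ x_e ≤ 1 and c·x ≤ (1+O(ε))Z_LP
2  While the bought edges do not form a solution
3      Round each nonzero x_e up to a power of 1−γ
4      Set x_e ← 1 whenever x_e ≥ θ
5      s ← ⌈(number of free edges)/(8n)⌉
6      Split each class of free edges of equal value into
         bundles of size s and at most one smaller bundle
7      x ← WALK(x)
8      Set x_e ← 1 whenever x_e ≥ θ, and x_e ← 0 whenever x_e ≤ τ
9      x ← min{1, x/(1−γ)}
10 Output the bought edges
```
*Fig. 1. The main algorithm. Lines 3–9 form a phase.*

Line 1 also discards some edges and rounds the costs up; see Section 5.3. At line 6 all free values are at least τ, so there are O(log² n) classes. The number N of bundles is therefore at most 9n.

Two sets A and B *cross* if A ∩ B, A − B, B − A and V − (A ∪ B) are all nonempty. WALK maintains a family 𝓛 of sets, no two of which cross. A set is *compatible* if it crosses no member of 𝓛.

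We use the usual tree representation of 𝓛. The tree has t = |𝓛| + 1 ≤ 2n nodes. Each node v carries a possibly empty *atom* A_v, and the atoms partition V. The edges of the tree induce exactly the cuts of 𝓛.

The variables of WALK are the common values z_1, …, z_N of the bundles. Its constraints are the cut constraints and the bounds τ ≤ z_i ≤ 1. We write each constraint as a·z ≥ b, and call a its *row* and b − a·z its violation. The *admissible* constraints are the bounds and the constraints of compatible sets. The procedure is shown in Fig. 2.

```
1  𝓛 ← ∅
2  For j ← 1 to N
3      Find d with 1/2 ≤ ‖d‖₂ ≤ 2 and |a·d| ≤ μ
         for the row a of every constraint chosen so far
4      If moving along d raises the cost, d ← −d
5      Find λ ∈ [0, 8√N] such that, at z + λd, every admissible
         constraint has violation ≤ jη and one has violation ≥ (j−1/2)η
6      z ← z + λd, and choose that constraint
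7      If it is the constraint of a set S, add S to 𝓛
```
*Fig. 2. The procedure WALK.*

Lines 3 and 5 are implemented in Section 5. The admissible constraints only become fewer as 𝓛 grows. Thus, if WALK starts from a feasible x, their violations are at most (j−1)η when step j begins.

**Lemma 2.2.** *Suppose WALK starts from a feasible x. When it ends:*

*(a) z ≥ 0, every admissible constraint has violation at most τ, and every chosen constraint has positive violation;*

*(b) the chosen rows satisfy no nontrivial linear relation with coefficients in {0, ±1, ±2};*

*(c) exactly |𝓛| bundles have no chosen bound.*

**Proof.** (a) Admissible violations are at most Nη ≤ τ, and this implies z ≥ 0. A constraint has violation at least η/2 when it is chosen. Afterwards its violation changes by at most 8N^{3/2}μ < η/2.

(b) The violation of the constraint chosen at step j grows by at least η/2 during that step. Hence its row satisfies |a·d| ≥ η/(16√N) for the direction d of that step. The last row involved in a relation of the stated kind would satisfy |a·d| ≤ 2Nμ, which is smaller.

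(c) By (b), no cut is chosen twice and no bundle has two chosen bounds. There are N chosen constraints in all. □

## 3. Correctness

WALK examines only compatible sets. The following lemma shows that this is enough.

**Lemma 3.1.** *Let h be symmetric and skew-supermodular, let 𝓛 be a family of pairwise noncrossing sets, and let β ≥ 0. If h ≥ 0 on 𝓛 and h ≤ β on all compatible sets, then h ≤ (|𝓛|+1)β everywhere.*

**Proof.** We use induction on |𝓛|. If 𝓛 is empty, every set is compatible.

Otherwise take T ∈ 𝓛. Each other member has a side contained in T or in V − T, and we divide these members accordingly into 𝓛₁ and 𝓛₂. Apply the induction hypothesis to 𝓛₁ with V − T contracted to a point, and to 𝓛₂ with T contracted to a point. In either instance, a compatible set is also compatible with 𝓛.

For any S, the sets S ∩ T and T − S belong to the first instance, while S ∪ T and S − T belong to the second. By (1),

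h(S) ≤ h(S) + h(T) ≤ (|𝓛₁|+1)β + (|𝓛₂|+1)β = (|𝓛|+1)β. □

**Theorem 3.2.** *After every phase, x is feasible for the relaxation.*

**Proof.** Lines 3 and 4 of Fig. 1 only increase x, so WALK starts from a feasible point. By Lemmas 2.2(a) and 3.1, it returns a vector of violation at most 2nτ. Line 8 lowers no coordinate by more than τ. It therefore leaves a vector in [0,1]^E of violation at most (2n+m)τ ≤ γ. Observation 2.1 applies to line 9. □

## 4. Proof of the performance guarantee

We first reduce the guarantee to a bound on the number of phases. Let

Φ(x) = Σ_e c_e min{x_e, θ}.

Lines 3 and 9 of Fig. 1 each multiply Φ by at most 1/(1−γ). Lines 4 and 8 do not increase it. Nor does WALK, because the free edges start below θ and their total cost does not rise. So if there are O(log n) phases, the output F satisfies

θ c(F) ≤ (1−γ)^{−O(log n)} (1+O(ε)) Z_LP = (1+O(ε)) Z_LP.

This is the guarantee 4 + O(ε).

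The number of free edges never increases, and a bundle with a chosen bound ceases to be free at line 8. Suppose WALK starts with M > 8n free edges. By Lemma 2.2(c), at most 2n⌈M/(8n)⌉ ≤ M/2 of them remain free. After O(log n) phases, therefore, every bundle is a single edge.

For an edge set F, call S *F-deficient* if |δ(S) ∩ F| < f(S). Let ν(F) be the maximum number of pairwise disjoint F-deficient sets. Then ν(F) ≤ n, and ν(F) = 0 exactly when F is a solution. The next theorem therefore completes the bound on the number of phases.

**Theorem 4.1.** *Consider a phase in which all bundles are single edges. Let F be the bought edges when WALK starts, and F′ the bought edges when the phase ends. Then ν(F′) ≤ (5/6)ν(F).*

For the rest of this section, x, 𝓛 and the tree are those at the end of WALK. We will count the edge ends in each atom beyond the first two. Lemma 4.2 shows that there are at most 2ν(F) such ends. Lemma 4.3 shows that a set which remains deficient either contains two disjoint F-deficient sets or accounts for three of these ends.

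Write u⁺ = max{u, 0}. Given an edge set E₁, let e(v) be the number of ends of edges of E₁ in A_v, and let e_S(v) be the number in A_v ∩ S.

**Lemma 4.2.** *There is a set E₁ of edges, all free when WALK started, such that every x_e with e ∉ E₁ is within t(N+1)τ of 0 or 1, and*

Σ_v (e(v) − 2)⁺ ≤ 2ν(F).

**Proof.** Let E₀ consist of the variable edges with no chosen bound. Then |E₀| = t − 1 by Lemma 2.2(c). Every other edge is within τ of 0 or 1, and at most N edges are nonintegral. If t = 1, take E₁ = ∅. Assume from now on that t ≥ 2.

Call a tree node *thin* if its degree in the tree is at most two. For a thin node v, let b_v be the difference of the incidence vectors of the cuts given by its two tree edges. For a leaf, use its single cut. The vector b_v is ±1 on edges with exactly one end in A_v and is 0 elsewhere. By Lemma 2.2(a), b_v·x is within τ of an integer. Hence

$$
\sum_{e\in E_0} b_v(e)\,x_e\ \text{ is within }(N+1)\tau\text{ of an integer.} \tag{2}
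$$

View E₀ as a multigraph J on the tree nodes, with loops counting twice towards degrees. As long as some thin node has degree one in J, delete it together with its edge. Let E₁ be the set of remaining edges.

When v is deleted with its edge e, every other edge at v has already been deleted together with its other end. By (2), the distance of x_e from the integers is at most (N+1)τ plus the sum of the distances for those edges. The nodes arising in this recursion form a tree, so the distance is at most t(N+1)τ. This proves the first assertion.

The second assertion is trivial if E₁ is empty, so suppose it is not. We claim that no remaining thin node is isolated. Otherwise its component K in the original multigraph is a tree of thin nodes, and K does not contain every node. Since K is a tree, we can choose signs so that Σ_{v∈K} ±b_v vanishes on E₀.

This sum is a combination of the rows of 𝓛 with coefficients in {0, ±1, ±2}. An edge of the tree of 𝓛 with exactly one end in K has coefficient ±1. On the remaining variable edges the sum has entries in {0, ±1, ±2}, and these can be cancelled by rows of chosen bounds. This contradicts Lemma 2.2(b) and proves the claim.

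Exactly |E₁| + 1 nodes remain, so the sum of e(v) − 2 over them is −2. By the claim, only nodes of tree degree at least three contribute negative terms, and each contributes at least −2. There are fewer such nodes than leaves of the tree. The atoms of the leaves are disjoint, and they are F-deficient because they have positive violation. Hence there are at most ν(F) leaves, and the inequality follows. □

Fix this set E₁. Let F₁ consist of the edges outside E₁ whose value is near 1, so that F ⊆ F₁ ⊆ F′. Define

g(S) = f(S) − |δ(S) ∩ F₁|.

This function is integer-valued, symmetric and skew-supermodular. Let y_e = min{x_e, 1} on E₁, and y_e = 0 elsewhere. With ξ = n⁴τ, Lemmas 2.2(a) and 4.2 give

$$
g(T)\ge y(\delta(T))-\xi\quad(T\in\mathcal L),\qquad g(P)\le y(\delta(P))+\xi\quad(P\text{ compatible}). \tag{3}
$$

Note that 2tξ ≤ 36/n ≤ 1 − 4θ. An edge of E₁ is *large* if y_e ≥ θ and *small* otherwise. All large edges belong to F′.

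**Lemma 4.3.** *If S is F′-deficient and does not contain two disjoint F-deficient sets, then Σ_v (e_S(v) − 2)⁺ ≥ 3.*

**Proof.** We first root the tree. Each tree edge has a side containing no F-deficient subset of S. Direct the edge away from such a side, and take a sink as the root. Let U_v be the union of the atoms in the subtree of v. For every nonroot node u,

$$
g(S\cap U_u)\le 0. \tag{4}
$$

Next we bound g(S) by a sum of local terms. Put X_v = S ∪ (V − U_v), so that X_v = S at the root. To *process* v, start with X = X_v and consider its children u in turn. When u is considered, X ∩ U_u = S ∩ U_u, and U_u − X is the complement of X_u. By (1), symmetry and (4), at least one of the following holds:

- g(X) + g(U_u) ≤ g(X − U_u) + g(X_u). In this case call u *open* and replace X by X − U_u.
- g(X) + g(U_u) ≤ g(X ∪ U_u). If the first inequality fails, call u *closed* and replace X by X ∪ U_u.

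The final set P_v is the union of V − U_v, S ∩ A_v and the sets U_u of the closed children. It is compatible.

Process the root, and recursively every open child. Let R be the set of processed nodes. Adding the inequalities gives

$$
g(S)\le\sum_{v\in R}\alpha_v,\qquad\text{where }\ \alpha_v=g(P_v)-g(U_v)-\sum_{u\text{ closed child of }v}g(U_u). \tag{5}
$$

Each α_v is an integer. By (3), replacing g(·) by y(δ(·)) in its definition gives an upper bound Σ_e κ_v(e)y_e on α_v, up to a nonnegative error term. The error terms sum to at most 2tξ over all of R. The nonzero coefficients κ_v(e) are as follows.

| One end of e lies in | The other end lies in | κ_v(e) |
|---|---|---|
| S ∩ A_v | A_v − S, or the subtree of an open child | +1 |
| S ∩ A_v | V − U_v, or the subtree of a closed child | −1 |
| the subtree of a closed child | V − U_v, or the subtree of another closed child | −2 |

Say that e ∈ E₁ *starts* at v if κ_v(e) = 1. In that case v is the lowest common ancestor of the nodes holding the ends of e, so e starts at no other node. An edge starting at v has an end in S ∩ A_v, and we classify it by its other end.

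- If that end is outside S, then e is an *exit* edge.
- If it is in S ∩ A_w for some w ∈ R, then e is an *inner* edge. Here w is a proper descendant of v, and κ_w(e) = −1.
- Otherwise it lies in the subtree of a closed child of some proper descendant w ∈ R of v. Then e is a *passing* edge, and κ_w(e) = −2.

Form a graph on R by joining v to w for every inner edge and every large passing edge. Let ℓ_v be the number of large exit edges starting at v. Since S is F′-deficient, (5) gives Σ_{v∈R}(α_v − ℓ_v) ≥ 1. The terms are integers, so some connected component K of this graph satisfies

$$
\sum_{v\in K}(\alpha_v-\ell_v)\ge 1. \tag{6}
$$

Among the edges starting in K, let i be the number of inner edges, p the number of large passing edges, and σ the number of small exit or passing edges. We bound the left side of (6) edge by edge:

- an inner edge contributes at most 0;
- a large exit edge contributes at most y_e − 1 ≤ 0;
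- a large passing edge contributes at most y_e − 2y_e ≤ −θ;
- a small exit or passing edge contributes less than θ;
- an edge that does not start in K contributes at most 0.

These contributions total at least 1 − 2tξ ≥ 4θ. Thus σ ≥ 1 and θ(σ − p) > 4θ, which gives σ ≥ p + 5.

Since K is connected, i + p ≥ |K| − 1. Each inner edge has two ends in S within the atoms of K, and each of the other p + σ edges has at least one. Therefore

Σ_{v∈K} e_S(v) ≥ 2i + p + σ ≥ 2(i + p) + 5 ≥ 2|K| + 3. □

**Proof of Theorem 4.1.** Take ν(F′) disjoint F′-deficient sets. They are also F-deficient. Suppose that exactly a of them do not contain two disjoint F-deficient sets. Replacing each of the others by two such subsets gives

ν(F) ≥ a + 2(ν(F′) − a).

For disjoint sets S we have Σ_S (e_S(v) − 2)⁺ ≤ (e(v) − 2)⁺ at every node v. Lemmas 4.2 and 4.3 thus give 3a ≤ 2ν(F). Hence ν(F′) ≤ (ν(F) + a)/2 ≤ (5/6)ν(F). □

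## 5. Implementation

Section 5.1 treats separation and the line search. Section 5.2 computes the directions, and Section 5.3 the initial solution. Section 5.4 adds up the time and proves Corollary 1.2.

### 5.1. Separation and the line search

We use two known results.

- For a proper function f and weights x ≥ 0, the maximum of f(S) − x(δ(S)) over nonempty proper subsets S is attained at a cut of any Gomory–Hu tree for x [12, Theorem 5.3].
- A Gomory–Hu tree of a graph with polynomially bounded integer weights can be computed deterministically in time m^{1+o(1)} [1].

**Lemma 5.1.** *Given the tree of 𝓛 and x ∈ [0,2]^E, we can find a compatible set whose violation is within η/4 of the maximum over compatible sets. This takes time m^{1+o(1)} and O(n) evaluations of f. For SNDP the evaluations take O(n log n) time in total, after a single preprocessing step of time O(n²).*

**Proof.** Round x to multiples of η/(8m). The *torso* at a tree node v is the graph obtained by contracting the vertex set of each branch at v to a single vertex. The function f induces a proper function on each torso.

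Every cut of a torso is compatible. Conversely, a compatible set leaves at least one side of each tree edge unsplit. Direct each tree edge away from such a side. The set is then a cut of the torso at any sink. So it suffices to compute a Gomory–Hu tree for every torso and to compare their cuts with each other and with ∅.

Once parallel edges are merged, the torsos have total size O(m). To see this, root the tree. An edge of G appears at the nodes holding its ends and at their lowest common ancestor. At any other node on its path, it joins a child branch to the parent branch, and there are only O(n) such pairs of branches. The weight between such a pair is the value of the child's cut minus the weight of the other torso edges at that child. All these weights can be found in O(m log n) time using lowest common ancestors and subtree sums.

One Gomory–Hu computation on the disjoint union of the torsos gives a tree for each connected component. We join the components of each torso by edges of weight zero. There are O(n) candidate cuts in all.

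For SNDP, precompute a maximum spanning tree of the requirements. Then f(S) is the largest requirement among its n − 1 pairs that S separates. For each member of 𝓛, link the two contracted vertices that represent its sides. This joins the Gomory–Hu trees of the torsos into one tree with O(n) nodes, whose edges induce all the candidate cuts. Process the n − 1 pairs in decreasing order of requirement. For each pair, label the unlabelled edges on its path with its requirement and contract them. This evaluates f on all candidates in O(n log n) time. □

Adding a compatible set to 𝓛 splits one tree node and takes O(n) time.

Line 5 of WALK is done by bisection. To test a value λ, first examine the bounds. If none has violation at least (j − 1/2)η, all weights lie in [0,2] and we apply Lemma 5.1. Call λ *high* if we find a violation of at least (j − 1/2)η, and *low* otherwise. At a low value, every admissible violation is at most (j − 1/4)η.

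The value 0 is low. The value 8√N is high, since some coordinate moves by at least 4. Violations change with λ at rate at most 2m. After O(log n) tests we have a low and a high value at distance at most η/(8m), and the high value meets the conditions of line 5.

### 5.2. Directions

Each row is revealed only after the previous direction has been used. We therefore organize the N steps of WALK recursively.

The procedure STEPS(Q) takes an N × p matrix Q whose columns are orthonormal and orthogonal to all rows chosen so far. It performs the next p steps of WALK. The initial call has Q = I.

If p = 1, it performs one step with d = Q. Otherwise it sets p′ = ⌈p/2⌉ and proceeds as follows.

1. Call STEPS on the first p′ columns of Q. Let A be the p′ × N matrix of the rows chosen during that call.
2. Compute a full QR factorization of (AQ)ᵀ. Let W consist of the last p − p′ columns of its orthogonal factor, so that AQW = 0.
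3. Call STEPS(QW).

For every fixed δ > 0, products and QR factorizations of matrices of order p can be computed with O(p^{ω+δ}) operations in a normwise stable way [7,8]. At machine precision u, the relative error of a product, the relative backward error of a factorization, and the loss of orthogonality are all at most p^{O(1)}u.

A call with p columns thus uses O(Np^{ω−1+δ}) operations, apart from its recursive calls. The total is O(N^{ω+δ} log N).

It remains to bound the errors. The rows have norm at most m. Let Δ < 1 bound both ‖QᵀQ − I‖ and ‖aQ‖ for all chosen rows a. In passing from a call to its children, this bound becomes at most 2Δ + n^{O(1)}u. The recursion has depth ⌈log₂ N⌉, so Δ ≤ n^{O(1)}u throughout. Hence O(log n) bits suffice to meet the conditions of line 3 of WALK. No assumption on the condition number of A is needed.

### 5.3. The initial solution

We first normalize the costs. By binary search with Lemma 5.1, find the least c₀ such that the edges of cost at most c₀ form a solution. If c₀ = 0 we output those edges. Otherwise scale the costs so that c₀ = 1.

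Then 1 ≤ Z_LP ≤ m. The lower bound holds because some cut needs a total value of at least 1 from edges of cost at least 1.

Delete the edges of cost greater than m/ε. They carry a total value of at most ε in an optimal fractional solution. By Observation 2.1, deleting them multiplies the optimum by at most 1/(1−ε). Round the remaining costs up to positive multiples of ε/m. The new fractional optimum Z satisfies 1 ≤ Z ≤ (1+O(ε))Z_LP. Let x* attain it.

To *raise* a violated set S, we replace x_e by min{1, x_e exp(λ/c_e)} for all e ∈ δ(S). The parameter λ ≥ 0 is never so large that the violation of S becomes negative. This update is familiar from online covering [4]. The determinant argument in the next proof is like the one used for online row sampling [6].

**Lemma 5.2.** *Starting from any x ∈ (0,1]^E, the violation can be reduced to ε with O(n log² n) raises and separation calls.*

**Proof.** We work in stages Δ = m, m/2, m/4, …, as long as Δ > ε. A stage begins with violation at most Δ. It repeatedly applies Lemma 5.1 with 𝓛 = ∅. If the set found has violation at least Δ/3, we raise it until its violation lies in [0, Δ/6]. Otherwise the violation of x is at most Δ/2 and the stage ends.

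Let w be the increase in x since the stage began. For an edge e = ij, let u_e be the difference of the unit vectors of i and j. Put

M = (Δ/n)I + Σ_e w_e u_e u_eᵀ.

Just before S is raised we have w(δ(S)) ≤ Δ, since S is still violated. Its incidence vector χ therefore satisfies χᵀMχ ≤ 2Δ. By the Cauchy–Schwarz inequality, every e ∈ δ(S) has

u_eᵀM⁻¹u_e ≥ (u_e·χ)² / (χᵀMχ) ≥ 1/(2Δ).

The raise adds a total value of at least Δ/6 to these edges. Let Y be the resulting positive semidefinite increase in M. Then

det(M + Y)/det M ≥ 1 + tr(M⁻¹Y) ≥ 13/12.

The eigenvalues of M stay between Δ/n and Δ/n + 2n. Hence each of the O(log n) stages has O(n log n) raises. □

Start with x_e = ε/m² for all e. An *epoch* applies Lemma 5.2, records the resulting x, and then multiplies x by exp(−ε).

**Lemma 5.3.** *One of the first O(ε⁻² log n) recorded vectors has cost at most (1+2ε)Z.*

**Proof.** Consider the potential

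Ψ = c·x − Σ_e c_e x*_e ln x_e.

It is nonnegative because x ≤ 1, and its initial value is O(Z log n).

At some moment during a raise of S, let C be the set of edges of δ(S) with value below 1, and let j = |δ(S) − C|. Then x(C) ≤ f(S) − j ≤ x*(C). Hence dΨ/dλ = x(C) − x*(C) ≤ 0.

Multiplying x by exp(−ε) changes Ψ by εZ − (1 − exp(−ε)) c·x. If c·x > (1+2ε)Z, this change is at most −ε²Z/2. The bound on the number of epochs follows. □

Take the cheapest recorded vector, apply Observation 2.1, and raise every coordinate to at least τ. The last operation costs O(τm²/ε) ≤ εZ. This implements line 1 of Fig. 1.

Throughout the epochs x_e ≥ n^{−O(1/ε)}. For fixed ε, each raise therefore needs O(log n) bisection steps on λ and Õ(m) time. There are Õ(n) updates in all. Rounding them to O(log n) bits, with a sufficiently large constant, changes Ψ by at most Z in total, which does not affect Lemma 5.3.

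### 5.4. Total time, and dense graphs

The initial solution uses O(n log³ n) separation calls. Each of the O(log n) phases uses O(n log n) calls, and O(n^{ω+δ} log n) operations for its directions. Each call takes time m^{1+o(1)} and O(n) evaluations of f. Together with Sections 3 and 4, this proves Theorem 1.1.

For Corollary 1.2 we first thin the graph with spanners, as is done in streaming algorithms for SNDP [16].

**Proof of Corollary 1.2.** For fixed q, a spanner of stretch 2q − 1 with O(n^{1+1/q}) edges can be found deterministically in O(m) time [19]. Let L = k + ⌈k/ε⌉. Using the costs as lengths, extract L spanners in succession, each from the edges left by its predecessors. Their union G′ has O(kn^{1+1/q}) edges.

Let x* be an optimal fractional solution on G, and keep its values on G′. For each edge e outside G′, every one of the L spanners contains a path between the ends of e of cost at most (2q−1)c_e. Add x*_e/(L−k) along each of these paths, and then truncate all values at 1. The result costs at most (2q−1)(1+ε)Z_LP.

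To check feasibility, consider a cut δ(S). If it has k edges of value 1, it is satisfied. Otherwise at least L − k spanners have no truncated edge in it. Each of these gains at least x*(δ(S) − G′)/(L−k) across the cut, and no edge of G′ loses value. So the cut is again satisfied.

Now apply Theorem 1.1 to G′ and rescale ε. □

## 6. Concluding remarks

The algorithm does not reach Jain's guarantee of 2. The threshold 1/4 is needed in Lemma 4.3: with threshold 1/3 the same argument yields two ends in place of three, and the count no longer gives a geometric decrease. We leave open whether the guarantee 2 + ε can be achieved in the time of Theorem 1.1.

Nor is the running time almost linear. Each Gomory–Hu tree offers n − 1 cuts, and we use only one of them. Using many at once, and avoiding the dense linear algebra of Section 5.2, would be the natural steps towards a constant guarantee in almost linear time.
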